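# Multi-Robot Multitask Coverage in a Corridor: Worst-Case Convergence Time and PLS-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated multitask coverage algorithm of Wei, McDonald, and Srivastava is known to converge in finitely many steps. We study how far this guarantee can be sharpened. With $N\ge2$ robots on $n$ vertices, the algorithm relocates robots fewer than $n^N$ times. For $\varepsilon\in(0,1]$ and $n\ge(25N/\varepsilon)^6$, we construct an instance and an initial configuration that force $n^{\Omega(N)}$ relocations under every communication schedule. The environment is a path, one task suffices, and the service costs are linear with coefficients in $[1,1+\varepsilon]$. With two tasks and unrestricted positive coefficients, finding any configuration at which the algorithm stops is PLS-complete, again on a path. With arbitrarily many tasks and general increasing costs, finding a multitask centroidal equitable partition is PLS-complete on a four-vertex path. All results concern exact convergence with known demands.

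## I. Introduction

Robots that share an environment are rarely identical. In a firefighting team, some vehicles are better at monitoring and others at suppression, and even nominally equal vehicles differ slightly in speed. Wei, McDonald, and Srivastava [1] model such teams through the multitask coverage problem. In their federated algorithm, a base station contacts one robot at a time and sends it to its best location. They prove finite-time convergence [1, Lemma 3] and use it in their regret analysis, but give no rate.

One might expect a good rate at least in a corridor. For identical robots, centroid-based coverage [2] has quantitative convergence guarantees in one dimension under suitable assumptions on the demand [3], [4]. On a path, dynamic programming even finds the global optimum [7]. For general graphs, the gossip algorithm [5] and the one-to-base-station algorithm [6], on which [1] builds, have finite-time guarantees.

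The closest negative results use richer environments. Swap-based local search is PLS-complete and can take exponential time for the $p$-median problem with general costs [8], and for metric facility location and discrete $k$-means [9]. Lloyd's method can take exponential time in the plane [10]. Exponential local search is also known for abstract objectives with path-like or sparse interactions [11]–[13]. To our knowledge, no earlier result gives such lower bounds for linear service costs on a line, or matches the bound $n^N$ up to a constant in the exponent.

This work makes three contributions. First, we show that the worst-case number of relocations is $n^{\Theta(N)}$ once $n\ge(25N/\varepsilon)^6$, already on a path with one task and linear costs that differ by a factor of at most $1+\varepsilon$ (Theorem 4). The proof exploits the fact that weighted Voronoi cells on a line can be disconnected [14]. Neighboring robots then share two borders, which together can encode any interaction between them. Second, for two tasks and linear costs on a path, we prove that finding a stopping configuration is PLS-complete (Theorem 8). Third, for many tasks and general costs, we prove the same for the centroidal partitions that serve as the regret benchmark in [1] (Theorem 9).

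Sections II and III give the background and the model. Section IV treats convergence time, Section V treats computational complexity, and Section VI concludes.

## II. Background

### A. Local Search

A problem in the class PLS [15] asks for a local optimum. An initial solution, the cost of a solution, and a better neighbor, if one exists, must be computable in polynomial time. A polynomial-time algorithm for a PLS-complete problem would give one for every problem in PLS.

### B. Locally Maximal Cuts

Consider a graph with positive integer edge weights $w_{uv}$ and signs $\sigma_u\in\{-1,1\}$. Reversing $\sigma_u$ increases the weight of the cut by
$$g_u=\sigma_u\sum_v w_{uv}\sigma_v .$$
The cut is *locally maximal* if $g_u\le0$ for all $u$. Finding such a cut is PLS-complete [16], even on graphs of maximum degree five [17]. This is the only external result used in our proofs.

## III. Problem Formulation

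### A. Multitask Coverage

We follow [1]. A connected graph has vertex set $V$, with $|V|=n$, and distance $d$. There are $N$ robots and $M$ tasks with demands $\phi^j(v)\ge0$. Robot $i$ at $\eta_i$ serves task $j$ at $v$ at cost $f_i^j(d(\eta_i,v))$ per unit of demand, where $f_i^j$ is strictly increasing. If robot $i$ is assigned the set $P_i^j$ for task $j$, the coverage cost is
$$\mathcal H(\eta,\mathcal P)=\sum_{j}\sum_i\sum_{v\in P_i^j}f_i^j(d(\eta_i,v))\,\phi^j(v).$$
Assigning every demand to a cheapest robot gives
$$\mathcal H_{\inf}(\eta)=\sum_j\sum_v\phi^j(v)\min_i f_i^j(d(\eta_i,v)).$$

**Definition 1 (Multitask centroidal equitable partition, [1]).** The pair $(\eta,\mathcal P)$ is an *MCEP* if:

- for each task $j$, the sets $P_i^j$ are disjoint and cover $V$;
- each task at each vertex is assigned to a cheapest robot;
- each $\eta_i$ minimizes the cost of the sets assigned to robot $i$.

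**Definition 2 (Corridor instance).** A *corridor instance* is an explicitly listed path with unit edges, together with rational demands and costs $f_i^j(d)=a_{ij}d$ with rational $a_{ij}>0$.

These linear costs are the ones used in the simulations of [1]. We identify the vertices of a corridor with consecutive integers.

### B. The Federated Algorithm

When the base station contacts robot $i$, it checks whether moving that robot alone can strictly decrease $\mathcal H_{\inf}$. If so, it moves the robot to a minimizing vertex. We call this a *relocation*. The base station then updates the sets of robot $i$ and leaves all other sets unchanged [1, Algorithm 1].

A *schedule* is a sequence of contacts in which every robot appears infinitely often. This includes the communication model of [1].

**Definition 3 (Stable configuration).** A configuration is *stable* if no single robot can decrease $\mathcal H_{\inf}$ by moving.

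No configuration recurs after a relocation. Hence every execution reaches a stable configuration after fewer than $n^N$ relocations.

## IV. Convergence Time of Federated Multitask Coverage

We first check that counting relocations bounds the convergence time in the sense of [1].

**Lemma 1 (Relocations delay convergence).** *The states immediately before and after a relocation cannot both be MCEPs.*

*Proof.* Suppose that $(\eta,\mathcal P)$ and $(\eta',\mathcal P')$ are both MCEPs. Only one robot's sets can change, and both collections are partitions, so $\mathcal P'=\mathcal P$. Then
$$\mathcal H_{\inf}(\eta')=\mathcal H(\eta',\mathcal P)\ge\mathcal H(\eta,\mathcal P)=\mathcal H_{\inf}(\eta),$$
which contradicts the strict decrease. ∎

### A. Encoding Interactions in a Corridor

**Lemma 2 (Realization of chain objectives).** *Let $N,R\ge2$, $\varepsilon\in(0,1]$, and $n\ge243(N/\varepsilon)^3R^2$. Let*
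$$F(x)=\sum_{i=1}^{N-1}\Psi_i(x_i,x_{i+1}),\qquad x\in\{0,\dots,R-1\}^N,$$
*where the $\Psi_i$ are arbitrary rational tables. There is a one-task corridor instance with $n$ vertices, coefficients in $[1,1+\varepsilon]$, and vertices $s_i(0)<\dots<s_i(R-1)$ for each robot, with the following properties. Write $s(x)=(s_i(x_i))_i$.*

1. *There are constants $c$ and $\zeta>0$ such that $\mathcal H_{\inf}(s(x))=c+\zeta F(x)$ for all $x$.*
2. *If $x_i^*$ uniquely minimizes $F$ in coordinate $i$, with the other coordinates of $x$ fixed, then $s_i(x_i^*)$ is the unique best vertex for robot $i$ at $s(x)$.*

*Proof.* The proof has five steps.

**Step 1 (Geometry).** Set
$$b_i=\lceil N/\varepsilon\rceil+i,\qquad B=b_N\le3N/\varepsilon,\qquad D=4BR^2.$$
Give robot $i$ the coefficient $1/b_i$. Multiplying all coefficients by $B$ at the end puts them in $[1,1+\varepsilon]$ and changes no comparison.

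Let $\xi_i=x_i$ for odd $i$ and $\xi_i=Rx_i$ for even $i$, so that $0\le\xi_i<R^2$. The *sites* of robot $i$ are
$$s_i(x_i)=Db_i^2+b_i\xi_i,$$
and its *window* is the interval they span. All vertices used below lie between $-B^2(D+R^2)$ and $DB^2+BR^2$. This range has at most $9B^3R^2\le n$ vertices. Any further vertices get zero demand.

If $v$ lies in window $i$ and $k\ne i$, then
$$|v-Db_k^2|\ge D(b_i+b_k)-b_iR^2\ge Db_k.\tag{1}$$
Thus, at $s(x)$, robot $i$ serves each vertex of its window at cost below $R^2$, while every other robot would pay at least $D/2$.

**Step 2 (The distant border).** Fix $i<N$. For each integer $t$ with $|t|<R^2$, consider the vertex $-b_ib_{i+1}(D+t)$, which lies to the left of the whole team. The cost of robot $k$ there is
$$c_k=Db_k+\xi_k+\frac{b_ib_{i+1}(D+t)}{b_k},$$
so
$$c_k-c_i=\frac{k-i}{b_k}\big[D(k-i-1)-b_{i+1}t\big]+\xi_k-\xi_i .$$
For $k\notin\{i,i+1\}$, the first term is at least $(D-BR^2)/B=3R^2$, and hence $c_k>c_i$. Moreover, $c_{i+1}-c_i=y-t$, where $y=\xi_{i+1}-\xi_i$. The minimum cost is therefore an affine function of $(x_i,x_{i+1})$ minus $\frac12|y-t|$.

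The map $(x_i,x_{i+1})\mapsto y$ is injective, and $|y|<R^2$. Define $h(y)=\Psi_i(x_i,x_{i+1})$ on its image and $h=0$ at all other integers. Let $C=2\max|\Psi_i|$. Put demand
$$2C-\big(h(t+1)-2h(t)+h(t-1)\big)\ge0$$
at the vertex indexed by $t$.

The second difference of $\frac12|y-t|$ equals one at $y=t$ and zero elsewhere. Up to affine terms, these demands therefore cost
$$h(y)-Cy^2=\Psi_i(x_i,x_{i+1})+2CRx_ix_{i+1}-C\xi_i^2-C\xi_{i+1}^2.\tag{2}$$

**Step 3 (The near border).** We cancel the product in (2) using the border between the two windows. Since $1/b_i+1/b_{i+1}\le1$, for each $t=1,\dots,R-1$ there is a positive integer $r_t$ such that
$$\tau_t:=r_t\Big(\frac1{b_i}+\frac1{b_{i+1}}\Big)\in[Rt-1,Rt].$$
Put demand $2CR$ at the vertex $Db_ib_{i+1}+r_t$. It lies strictly between windows $i$ and $i+1$, and the costs of these two robots there are
$$D+r_t/b_i-\xi_i\qquad\text{and}\qquad D-r_t/b_{i+1}+\xi_{i+1}.$$
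Both lie within $R^2$ of $D$.

A robot $k<i$ pays at least $D(b_{i+1}-b_k)-R^2$, and a robot $k>i+1$ pays at least $D(b_k-b_i)-R^2$. Both bounds are at least $2D-R^2>D+R^2$. The minimum cost is therefore an affine function minus $\frac12|\xi_i+\xi_{i+1}-\tau_t|$.

Let $o$ and $e$ be the odd and even members of $\{i,i+1\}$. The quantity $x_o+Rx_e-\tau_t$ is nonnegative when $x_e\ge t$ and nonpositive otherwise. Consequently,
$$\sum_t|x_o+Rx_e-\tau_t|=2x_ox_e-(R-1)x_o+\sum_t|Rx_e-\tau_t|.$$
Up to affine terms, the new demands cost $-2CRx_ix_{i+1}$ plus a concave function of $x_e$.

**Step 4 (Removal of one-robot terms).** Carry out Steps 2 and 3 for every $i<N$. The total cost is $F(x)+\sum_iU_i(x_i)$, where each $U_i$ is a concave sequence.

Demand at $s_i(t)$ adds a nonnegative multiple of $|x_i-t|$. Up to a constant, every convex sequence on $\{0,\dots,R-1\}$ is a nonnegative combination of these functions: the interior values of $t$ supply the second differences, and the two endpoints supply any linear term. We can thus cancel each $U_i$. The resulting demand $\phi_1$ has cost $F(x)$ plus a constant at $s(x)$.

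**Step 5 (Confinement).** Let $\phi_0$ put unit demand at both ends of every window. Its cost at $s(x)$ is independent of $x$ and at most $NR^2$. Suppose that robot $i$ moves to a vertex $u$ outside its window.

- If $|u-Db_i^2|>b_iD/2$, the vertex $Db_i^2$ alone costs at least $D/2\ge NR^2+1$.
- Otherwise, (1) shows that the other windows are unaffected. The two ends of window $i$ cost at least $2/B$ more than before, because either robot $i$ serves both from outside or one of them costs at least $D/2$.

In both cases the cost of $\phi_0$ rises by at least $2/B$. Use the demand $\phi_0+\zeta\phi_1$, with rational $\zeta>0$ so small that $\zeta\phi_1$ costs less than $2/B$ in every configuration. Property 1 holds, and leaving a window is strictly worse than staying in place.

Finally, there is no demand strictly between consecutive sites of a window. On such an interval, $\mathcal H_{\inf}$ is a sum of minima of affine functions of the robot's position, so it is concave, as in Hakimi's argument [18]. An interior minimizer would make both adjacent sites minimizers. This proves property 2. ∎

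### B. A Lower Bound on the Number of Relocations

We apply Lemma 2 to a counter. It is in the spirit of [11], [12], but has an arbitrary base and is slow under every update order.

Fix an integer $q\ge2$ and let $R=q^2+q+1$. With $x_0=1$, define
$$d_i=(qx_{i-1}-x_i)\bmod R,\qquad i=1,\dots,N.$$
We regard $d_i$ as the number of chips in pile $i$. Let
$$F(x)=\sum_{i=1}^N\psi_i(d_i),\qquad
\psi_i(d)=\begin{cases}(q+1)^{N-i}d,&d\le q,\\ (q+1)^N,&d>q.\end{cases}\tag{3}$$
This objective has the form required by Lemma 2.

**Lemma 3 (A slow counter).** *Start at $x=0$ and repeatedly replace one coordinate by a minimizer that strictly decreases (3). At every point reached, $F$ has a unique minimizer in each coordinate. When no further improvement is possible, coordinate $N-1$ has changed exactly $q^{N-1}$ times.*

*Proof.* Initially, pile 1 holds $q$ chips, the other piles are empty, and $F<(q+1)^N$. A change that makes any pile exceed $q$ therefore strictly increases $F$.

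Consider a change of $x_i$, with $i<N$, that keeps all piles at most $q$. Let $\Delta$ be the decrease in $d_i$, so that $0<|\Delta|\le q$. The new value of $d_{i+1}$ is congruent to $d_{i+1}+q\Delta$ modulo $R$. These two integers differ by at most $q^2+q<R$, so they are equal. Hence $\Delta=\pm1$, and $F$ changes by $-\Delta(q+1)^{N-i-1}$.

The only improving change thus removes one chip from pile $i$ and adds $q$ chips to pile $i+1$. It is available exactly when $d_i>0$ and $d_{i+1}=0$. In coordinate $N$, the unique minimizer empties pile $N$. This proves uniqueness.

If some pile is nonempty, the last nonempty pile permits an improvement. All piles are therefore empty at termination. Counting chips shows inductively that coordinate $i<N$ has changed $q^i$ times. ∎

**Theorem 4 (Worst-case convergence time).** *Let $N,q\ge2$ and $M\ge1$ be integers, let $\varepsilon\in(0,1]$, and let $n\ge972(N/\varepsilon)^3q^4$. There are a corridor instance with $n$ vertices, $N$ robots, $M$ tasks, and coefficients in $[1,1+\varepsilon]$, and an initial configuration, such that the following holds for every schedule and all initial assignments.*

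*The federated algorithm makes at least $q^{N-1}$ relocations, and it does not enter the set of MCEPs permanently before its last relocation.*

*In particular, if $n\ge(25N/\varepsilon)^6$, the worst-case number of relocations lies between $n^{(N-1)/8}$ and $n^N$.*

*Proof.* Since $R\le2q^2$, Lemma 2 applies to (3). Give any additional tasks zero demand and start at $s(0)$. By Lemmas 2 and 3, every contact performs exactly the corresponding coordinate minimization of $F$. Robot $N-1$ thus relocates $q^{N-1}$ times. Lemma 1 gives the statement about MCEPs.

For the last claim, take $q=\lfloor(n\varepsilon^3/(972N^3))^{1/4}\rfloor$. Since $25^3>16\cdot972$, we have $q\ge\lfloor2n^{1/8}\rfloor\ge n^{1/8}$. ∎

**Remark 1 (Scope of the bound).** Every best vertex along these executions is unique. The executions therefore persist under sufficiently small changes in demand, and the demand may be taken strictly positive.

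High-precision data are nevertheless necessary, because polynomially bounded integer data allow only polynomially many relocations. Approximate local optima can also be found in polynomial time [19]. Theorem 4 does not exclude an earlier, temporary visit to an MCEP, and it does not affect the dependence on the horizon in the regret bound of [1].

## V. Complexity of Multitask Coverage

Theorem 4 concerns one algorithm. We now ask whether the base station could compute a final deployment by some other method.

### A. An Intermediate Problem

**Definition 4 (Switch system).** A *switch system* has *hubs* $u$, each with a state $x_u\in\{0,1,2,3\}$ and a cost $U_u(x_u)$. It also has *switches*, each of which selects one of two *ports* at distinct hubs. A port is a pair $(u,p)$ with $p$ strictly increasing, and selecting it costs $p(x_u)$. A *local minimum* is a choice of states and ports whose total cost cannot be decreased by changing one hub or one switch.

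Switches can represent the edges of a cut, but a badly broken tie may hide an improving move. We let a hub that would benefit from changing sides first move slightly toward the other side, which breaks the ties in its favor. The use of small weights to transmit signals is standard in PLS reductions [16].

**Lemma 5 (Hardness of switch systems).** *Finding a local minimum of a switch system with at most 15 ports per hub is PLS-hard.*

*Proof.* Take a cut instance of maximum degree five, with vertices $1,\dots,\nu$ and total edge weight $W\ge1$. Set
$$\delta=\frac1{100},\qquad\kappa=\frac{\delta}{20W},\qquad\theta=\frac{\kappa}{10\nu W}.$$
Each vertex $u$ becomes a hub. States $0,1$ represent $\sigma_u=-1$, and states $2,3$ represent $\sigma_u=1$. Call states $1,2$ *inner* and states $0,3$ *outer*. Define
$$\big(z_u(0),z_u(1),z_u(2),z_u(3)\big)=(0,\ u\theta,\ 1-u\theta,\ 1)$$
and
$$U_u(x)=\frac\kappa2\,\mathbf 1\{x\text{ is inner}\}-\big(z_u(x)+\kappa x\big)\sum_vw_{uv}.$$
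There are two kinds of switches:

- each edge $\{u,v\}$ has an *edge switch* with ports $(u,2w_{uv}z_u)$ and $(v,2w_{uv}z_v)$;
- each ordered adjacent pair $(v,u)$ has a *signal switch* with ports $(v,\delta(2z_v-1))$ and $(u,\,x\mapsto2\kappa w_{uv}x)$.

Each hub has at most 15 ports. Consider a local minimum.

**Step 1 (Signals are correct).** The first port of signal $(v,u)$ has a cost of sign $\sigma_v$ and magnitude at least $\delta/2=10\kappa W$. The second has a cost in $[0,6\kappa W]$. Thus the signal selects $u$ exactly when $\sigma_v=1$. With all switches held fixed, the terms proportional to $\kappa x_u$ sum to $\kappa\sigma_ug_ux_u$.

**Step 2 (Inner states identify improving vertices).** With the switches fixed, the coefficient of $z_u$ has magnitude at most $W+10\delta\le2W$. Changing $u$ from the outer to the inner state of the same sign changes $x_u$ by $-\sigma_u$. The total cost then changes by
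$$-\kappa g_u+\kappa/2+e,\qquad |e|\le2W\nu\theta=\kappa/5.$$
Since $g_u$ is an integer, $u$ is inner exactly when $g_u\ge1$.

**Step 3 (No hub is inner).** Otherwise, let $u$ be the inner hub of largest index. For every neighbor $v$, we have $z_u<z_v$ if $\sigma_v=1$ and $z_u>z_v$ if $\sigma_v=-1$. Hence the edge switch selects $u$ exactly when $\sigma_v=1$. The coefficient of $z_u$ is then within $10\delta$ of $\sigma_ug_u$.

Moving $u$ to the other inner state changes the cost by at most
$$-\big(g_u-\tfrac1{10}\big)(1-2u\theta)-\kappa g_u<0,$$
a contradiction. By Step 2, the represented cut is locally maximal. ∎

### B. Two Tasks in a Corridor

A *restricted instance* is a one-task corridor instance in which each robot must occupy one of its own *sites*. The site sets are nonempty and disjoint, distinct sites are at least five apart, and each site $s$ has a rational fee $\pi(s)$. The objective is the coverage cost plus the fees of the occupied sites. In a local minimum, no robot can improve this objective by changing its site.

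**Lemma 6 (Embedding a switch system).** *Finding a local minimum of a restricted instance is PLS-hard.*

*Proof.* Start with the system of Lemma 5. Give each hub a block of $10^{17}$ consecutive vertices, with local coordinates starting at zero. A robot with coefficient 1 represents the hub, and its site for state $x$ is $15x$.

For the $j$th port of this hub, where $j\le15$, let $r=10^{j+1}$. Add a *guard* robot with coefficient 2 whose only site is $3r+5$. Each switch is represented by a robot with coefficient 2 and two sites, namely the vertices $3r$ of its two ports.

If the port has cost function $p$, put demand $(p(t)-p(t-1))/10$ at
$$v_t=2r+5t-1,\qquad t=1,2,3.$$
At $v_t$, the hub, the guard, and the switch robot when present pay, respectively,
$$2r+5t-1-15x,\qquad 2r-10t+12,\qquad 2r-10t+2.$$
No other robot competes. The hub pays at most $2r+14$, robots at earlier ports pay at least $3.4r-10$, and robots at later ports or in other blocks are more than $6r$ away.

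If $x\ge t$, the hub is cheapest. If $x<t$, the guard is cheaper than the hub, and the presence of the switch robot saves a further 10 per unit of demand. Its presence thus changes the cost by
$$-\sum_{t>x}\big(p(t)-p(t-1)\big)=p(x)-p(3).$$

Let $U_u'(x)$ be the cost of block $u$ with all switch robots absent. Charge $p(3)$ at each switch site, $U_u(x)-U_u'(x)$ at each hub site, and zero at each guard site. The objective now equals the cost of the switch system, and the permitted moves correspond exactly. ∎

A second task can enforce the sites and fees, although the robots are free to move anywhere.

**Lemma 7 (Enforcing sites with a second task).** *From a restricted instance with $N$ robots, one can construct in polynomial time a two-task corridor instance with $N+1$ robots such that every stable configuration yields a local minimum of the restricted instance.*

*Proof.* We give the construction and then analyze an arbitrary stable configuration.

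**Step 1 (Construction).** Shift all fees to be nonnegative. Append $5N+1$ vertices to the path, and make the $5i$th new vertex a *spare* site of robot $i$. Every robot now has at least two sites. Let $\ell$ be the resulting number of vertices, and set $L=10^4N^2\ell$. Embed this path, starting at $5L/2$, in the corridor $\{-3N,\dots,3L\}$.

Add an *anchor* robot whose coefficient for the original task is the largest existing coefficient, $a_{\max}$. The number $\bar H=4La_{\max}\sum_v\phi(v)$ bounds the cost of that task in every configuration. Give every spare site a fee that exceeds the largest original fee by $\bar H+1$. Multiply the original demand by
$$\zeta=\frac1{L(\bar H+\max_s\pi(s))}.$$

For the new task, the anchor has coefficient $1/L$, and robot $i$ has coefficient
$$\alpha_i=\frac32+\frac{i}{2N}.$$
Put demand $200\ell$ at each vertex of the *base* $\{-3N,\dots,3N\}$. For each site $s$ of robot $i$, put demand $6-2\alpha_i$ at $s+1$ and demand $A_s$ at $s$, where
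$$A_s\frac sL+(6-2\alpha_i)\frac{s+1}L=204-\alpha_i^2-\zeta\pi(s).\tag{4}$$
The right side lies in $[199,202]$, so $63<A_s<101$. The new demand outside the base totals at most $104\ell$.

Call $\{s-1,s,s+1,s+2\}$ the *zone* of $s$. The zones are disjoint. From anywhere in the base, the anchor pays between 2 and 3 for the new task at $s$ and at $s+1$. Only robots in the zone can beat it there.

Suppose that the anchor is at zero and robot $k$ is placed at a site $s$ of robot $i$ whose zone is empty. By (4), the cost of the new task decreases by
$$195+(3-\alpha_k)^2-(\alpha_k-\alpha_i)^2-\zeta\pi(s)>195.\tag{5}$$
If the anchor is elsewhere in the base, this saving changes by less than $1/10$.

**Step 2 (The anchor is in the base).** The base has $6N+1$ vertices, so one of them is at distance at least three from all other robots. The anchor serves it, since the anchor's cost is always below 4.

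If the anchor were to the right of the base, a step to the left would save at least $200\ell/L$ on the base. All other costs, including the original task, would rise by at most $(104\ell+1)/L$. This contradicts stability.

**Step 3 (The other robots occupy distinct sites).** Define the *value* of a robot as the increase in the cost of the new task when that robot is removed. There are at least $2N$ zones, so some zone is empty. By (5) and stability, each of the robots $1,\dots,N$ has value greater than 194.

The anchor alone serves the base at total cost at most $(6N+1)(200\ell)(6N)/L<1$. A robot outside all zones therefore has value below 1. Hence all $N$ robots are in zones.

The anchor now serves the whole base. If it were not at zero, a step toward zero would save at least $200\ell/L$ there, and the comparison in Step 2 would apply again. So the anchor is at zero.

By (4), the values of the robots in one zone sum to at most 202. Each zone thus holds at most one robot. If that robot is not at $s$, then $s$ still costs at least $3A_s/2>90$, and the robot's value is below 112. Every robot therefore occupies a site.

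**Step 4 (Each robot occupies its own site).** Let $I$ be the set of robots at sites belonging to other robots. If a robot in $I$ had a vacant site of its own, then by (5), moving there would decrease $\mathcal H_{\inf}$ by at least
$$\frac1{4N^2}-\frac1L>0.$$
Hence all sites belonging to robots in $I$ are occupied, necessarily by robots in $I$. There are at least $2|I|$ such sites, so $I$ is empty.

**Step 5 (Local optimality).** With the anchor at zero and every robot at one of its own sites, (5) gives
$$\mathcal H_{\inf}=\text{constant}+\zeta\,(\text{original coverage cost}+\text{fees}).$$
The anchor is too distant to serve the original task. A robot at a spare site would improve by moving to one of its original sites, so no spare site is used. Stability now implies local optimality in the restricted instance. ∎

**Theorem 8 (Stable configurations).** *For every fixed $M\ge2$, finding a stable configuration of a corridor instance with $M$ tasks is PLS-complete.*

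*Proof.* The cost $\mathcal H_{\inf}$ is computable in polynomial time, and each configuration has fewer than $Nn$ neighbors. The problem is therefore in PLS. Lemmas 5–7 give hardness for two tasks, and additional tasks can have zero demand. ∎

**Remark 2 (The role of heterogeneity).** If there are only $k$ distinct robot types, a global optimum on a path can be found in time polynomial in the input size and $(Nn)^k$. The method extends the dynamic program for identical facilities [7].

Sweep the path, recording for each type the position of a designated robot and the number of designations used. Allow at most as many designations as there are robots of that type, and serve each demand from the cheapest designated robot. Every such sweep costs at least as much as some configuration. Conversely, the nearest robot of each type changes monotonically along the path, so the cost of every configuration is attained by a sweep. Theorem 8 thus needs an unbounded number of types, unless all of PLS is solvable in polynomial time.

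### C. Multitask Centroidal Equitable Partitions

A stable configuration with a cheapest assignment $\mathcal P$ is an MCEP. Indeed, for any one-robot change $\eta'$,
$$\mathcal H(\eta',\mathcal P)\ge\mathcal H_{\inf}(\eta')\ge\mathcal H_{\inf}(\eta)=\mathcal H(\eta,\mathcal P).$$
An MCEP need not be stable, so it could be easier to find. In the general model of [1], it is not.

**Theorem 9 (Centroidal partitions).** *Suppose that the numbers of robots and tasks are part of the input, and that the strictly increasing costs are given as rational tables. Then finding an MCEP is PLS-complete, even on the unit path with four vertices.*

*Proof.* The observation above reduces the problem to one in PLS. For hardness, take a switch system and represent each hub $u$ by a robot at position $x_u$ on the path $\{0,1,2,3\}$. Let $c$ be large enough that all costs below are positive and strictly increasing.

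For a switch with ports $(u,p)$ and $(v,p')$, create a task with unit demand at vertex 0. Robots $u$ and $v$ have costs $p(d)+c$ and $p'(d)+c$.

For each hub $u$, create two further tasks. The first has unit demand at vertex 0, and robot $u$ has cost $U_u(d)+cd+c$. The second has unit demand at vertex 3, and robot $u$ has cost $cd+c$. Together they cost $U_u(x_u)+5c$.

Every unspecified cost is $c'+d$, where $c'$ exceeds all specified values. In an MCEP, each switch task is assigned to a cheaper port, and each robot minimizes its cost for these assignments. This is a local minimum of the switch system, so Lemma 5 applies. ∎

## VI. Conclusions and Future Directions

The finite-time guarantee for federated multitask coverage cannot be strengthened to a polynomial bound. On sufficiently long corridors, the count of configurations already gives the right worst-case bound up to a constant in the exponent, even for nearly identical robots with linear costs. With two tasks and unrestricted linear coefficients, computing any stopping configuration is PLS-complete.

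Several questions remain. We have not determined the best constant in the exponent, or whether finding a stable configuration in a corridor is hard for a single task. We also leave open whether MCEPs remain hard to find with linear costs and a fixed number of tasks. Finally, our examples use finely tuned demands, so a polynomial bound may still hold for randomly perturbed ones.
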